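\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{definition}{Definition}[section]
\newtheorem{construction}{Construction}[section]
\newtheorem{notation}{Notation}[section]
\newenvironment{pf}{\paragraph{Proof:}}{\hfill$\Box$\bigskip}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\Sol}{\mathit{Sol}}
\newcommand{\Dg}{\mathit{Dg}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\rs}{{\upharpoonright}}

\title{Revision of Theories by Theories in Infinite Languages:\\
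Representability by a Non-Symmetric Distance Is a Complete
Existential Second-Order Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehmann, Magidor and Schlechta asked for postulates that characterize the
revision of theories by theories according to a not necessarily symmetric
distance, when the propositional language is infinite. We show that, for every
infinite language, being such a revision is a complete existential second-order
property. Consequently it has no characterization by postulates, even if these
may use arbitrary quantifiers over theories, conjunctions and disjunctions as
large as the set of all theories, and universal quantifiers over relations
between theories. This holds with or without the limit assumption and
definability preservation. For the countable language we give an arithmetically
defined revision operator that comes from a distance if and only if the
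continuum hypothesis holds.
\end{abstract}

\section{Introduction}

\subsection{Overview and related work}

A distance between models determines a way of revising beliefs: to revise $T$
by $T'$, keep the models of $T'$ that lie nearest to the models of $T$. Since
one distance serves for all $T$, this also governs iterated revision.
Lehmann, Magidor and Schlechta [LMS01] asked which operators arise in this way.
They gave postulates for symmetric distances over any propositional language,
assuming that nearest models exist and form definable sets. They also gave
postulates for arbitrary distances over a finite language. They left open the
case of arbitrary distances over an infinite language, where they sought
universally quantified conditions in the tradition of [AGM85].

We determine the logical complexity of this remaining case. As in [LMS01], both
arguments of a revision are consistent theories. Let the language have
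$\kappa\geq\aleph_0$ variables. We prove the following in ZFC.

\begin{enumerate}
\item Any set $\Gamma$ of propositional clauses of length $\kappa$, in
$2^\kappa$ unknowns, can be written into a revision operator $*_\Gamma$. Each
single revision depends on at most $\kappa$ clauses, and $*_\Gamma$ comes from
a distance exactly when $\Gamma$ is satisfiable (Theorem~\ref{t:red}).

\item Coming from a distance is therefore a complete existential second-order
property of operators ($\Sigma^2_1$-complete, if $\kappa=\aleph_0$). It is not
equivalent to any universal second-order condition, even an infinitary one of
size $2^\kappa$ (Theorem~\ref{t:main}).

\item For $\kappa=\aleph_0$ there is an arithmetically defined operator that
comes from a distance exactly when the continuum hypothesis holds
(Theorem~\ref{t:ch}).
\end{enumerate}

The second result answers the question of [LMS01] in the negative. It also
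excludes the usual remedies for a failure of finitary postulates, such as
alternating quantifiers, infinite loops, well-foundedness conditions, and rules
about arbitrary families of theories. A characterization has to assert the
existence of an object as large as the distance itself.

The proof starts from an observation in [LMS01, Example 2.2]. Without symmetry,
revision need not reveal which point of a set $A$ is nearest to a point $b$. If
$A$ is infinite, the requirement that some point be nearest is a real constraint
on an order that we cannot see. We show that constraints of this kind can force
one of two inequalities to hold, while no revision tells which. Such hidden
choices suffice to encode a truth assignment.

\subsubsection{Related work}

Schlechta [Sch04, Proposition 4.2.11] showed that distance operators have no
finite, universally quantified characterization. Ben-Naim [Ben06] extended this
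to more general conditions and to further classes of distances. These are the
closest earlier results. They show that loops of unbounded finite length must be
considered, and they apply also to classes that [LMS01] does characterize, so
they do not decide the open case. Section 5.2 of [Sch04] has negative results
on universally quantified infinitary conditions, for structures that do not
preserve definability. Our result holds for definability preserving distances
as well. Tur\'an and Yaggie [TY14] formalized the notion of a postulate, and
used finite model theory to show that revision of a fixed knowledge base by
certain partial orders has no finite characterization.

[LMS01] reports a personal communication of Areces and Becher, with partly
existential conditions for the infinite non-symmetric case. We know that result
only from this report and cannot compare hypotheses. By Theorem~\ref{t:main},
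in the setting defined below, existential quantifiers over models, theories or
countable sequences of them are not enough.

We borrow several standard tools. The demands of Section~2 are infinite
versions of the AND/OR precedence constraints of scheduling theory [MSS04]. We
use interval orders [Fis70], the Kleene--Brouwer order, Tseitin's translation
of formulas into clauses [Tse68], and Sierpi\'nski's form of the continuum
hypothesis (see [Fre86]). Existential and universal classes, and the diagonal
argument that separates them, follow generalized descriptive set theory (see
[MV93]). A dependence on the size of the continuum was found for a notion of
learnability in [BHMSY19].

\subsubsection{Structure of this paper}

Sections 1.2 and 1.3 recall the framework, and Section 1.4 says what we count
as a postulate. Section~2 contains the construction. It passes from clauses to
systems of order constraints, and from these to operators on sets. Section~3
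draws the consequences for logic.

\subsection{Belief revision}

\begin{notation}\rm
$\cL$ is a classical propositional language with $\kappa\geq\aleph_0$
variables, and $\mu:=2^\kappa$. Thus $\mu^\kappa=\mu$. A theory is any set of
formulas. $M(T)$ is the set of models of $T$, $\Th(A)$ is the set of formulas
true throughout $A$, and $Cn(T):=\Th(M(T))$.

The set of all models is $U=\{0,1\}^\kappa$, with the product topology. The
sets $M(T)$ are the closed sets, and the sets $M(\phi)$ are the clopen sets.
$\cY$ is the set of non-empty closed subsets of $U$. The ordinal $\kappa+1$
carries the order topology.
\end{notation}

\begin{definition}\rm
An \emph{operator} assigns a theory $T*T'$ to any two consistent theories $T$,
$T'$. It is \emph{basic} if it satisfies these conditions of [LMS01]:

$(*0)$ $T*T'$ depends only on $M(T)$ and $M(T')$;

$(*1)$ $T*T'$ is consistent and deductively closed;

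$(*2)$ $T'\subseteq T*T'$;

$(*3)$ $T*T'=Cn(T\cup T')$ whenever $T\cup T'$ is consistent.
\end{definition}

\subsection{Revision based on pseudo-distances}

The first definition is that of [LMS01].

\begin{definition}\rm
A \emph{pseudo-distance} is a map $d$ from $U\times U$ to a totally ordered
set. It \emph{respects identity} if that set has a least element $0$, and
$d(a,b)=0$ exactly when $a=b$. Put
\[
A\mid_d B:=\{b\in B:\ \exists a\in A\ \forall a'\in A\ \forall b'\in B\ \
d(a,b)\leq d(a',b')\}
\]
and $T*_dT':=\Th(M(T)\mid_d M(T'))$. We call $d$ \emph{consistency preserving}
if $A\mid_d B$ is non-empty for all $A,B\in\cY$, and \emph{definability
preserving} if it is closed for all $A,B\in\cY$.
\end{definition}

Consistency preservation is a limit assumption. One can dispense with it by
asking what holds at all sufficiently small distances, as in [Lew73] and [Sch04].

\begin{definition}\rm
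A set $N$ \emph{holds in the limit} on $A\times B$ if there is
$(a,b)\in A\times B$ such that $b'\in N$ for every $(a',b')\in A\times B$ with
$d(a',b')\leq d(a,b)$. Let $T*_d^{\lim}T'$ be the set of $\phi$ such that
$M(\phi)$ holds in the limit on $M(T)\times M(T')$.
\end{definition}

If $d$ attains a minimum on $A\times B$, then $N$ holds in the limit there iff
$A\mid_d B\subseteq N$.

\begin{definition}\rm
An operator $*$ is

(a) \emph{strongly representable} if $*=*_d$ for an identity respecting,
consistency and definability preserving $d$ with at most $\kappa$ values;

(b) \emph{representable} if $*=*_d$ for some pseudo-distance $d$;

(c) \emph{weakly representable} if $*=*_d^{\lim}$ for some pseudo-distance $d$.
\end{definition}

Clearly (a) implies (b). For basic operators (b) implies (c), because $(*1)$
forces the minima to exist. If $\kappa=\aleph_0$, the non-zero values of $d$ in
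(a) can be embedded in $\mathbb{Q}\cap[1,2]$. The triangle inequality then
holds, so $d$ becomes a rational-valued quasi-metric, that is, a metric except
for symmetry.

\subsection{Postulates}

For a negative result we want a generous notion of postulate.

\begin{definition}\label{d:post}\rm
A \emph{$\mu$-formula} is built from propositional atoms by negation, and by
conjunctions and disjunctions of at most $\mu$ formulas.

Let $|I|\leq\mu$, and take an atom $[i]$ for each $i\in I$. A class
$\cK\subseteq\cP(I)$ is \emph{existential} if there is a $\mu$-formula $\Phi$,
in these atoms and auxiliary ones, with the following property: $x\in\cK$ iff
$\Phi$ is true for some values of the auxiliary atoms, when each $[i]$ is given
the truth value of ``$i\in x$''. A class is \emph{universal} if its complement
is existential.

We identify an operator with the set of triples $(T,T',\phi)$ such that
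$\phi\in T*T'$. There are $\mu$ triples in all. A \emph{postulate} is a
universal class of operators.
\end{definition}

A quantifier over formulas, models, theories, or sequences of these of length
at most $\kappa$, is a conjunction or disjunction of size at most $\mu$. A
statement about such objects that does not mention $*$ is a truth constant,
however it is defined. An equation $T*T'=S$ is a conjunction of literals, so
iterated revisions can be expressed too. Hence any condition built from these
ingredients is a postulate, whatever its quantifier structure. This covers
transitive closures and the absence of infinite descending chains, and in
particular all the conditions of [LMS01].

The auxiliary atoms allow, in addition, a prefix of universal quantifiers over
arbitrary families of theories and relations between theories. A conjunction of
up to $\mu$ postulates is again a postulate, so it suffices to consider one.

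The classes of representable and of weakly representable operators are
existential. Use an auxiliary atom for each statement
``$d(a,b)\leq d(a',b')$'', say that these describe a total preorder, and write
out the definition of $*_d$ or of $*_d^{\lim}$.

\section{The algebraic results}

\subsection{Introduction}

The following systems of constraints stand between clauses and distances.

\begin{definition}\rm
A \emph{system} $(V,\prec,\cS,\cD)$ consists of a non-empty set $V$ of at most
$\mu$ \emph{nodes}, an irreflexive relation $\prec$ on $V$, a set $\cS$ of
sequences $s=(s_\alpha)_{\alpha\leq\kappa}$ of nodes, and a set $\cD$ of at
most $\mu$ \emph{demands}. A demand is a pair $(r,F)$ with $r\in V$ and
$\emptyset\neq F\subseteq V$.

A \emph{solution} is a map $h$ from $V$ to a total order of size at most
$\kappa$ such that:

(S1) $u\prec v$ implies $h(u)<h(v)$;

(S2) $\{h(s_\alpha):\alpha\in J\}$ has a least element whenever $s\in\cS$ and
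$J\subseteq\kappa+1$ is closed and non-empty;

(S3) for each $(r,F)\in\cD$ there is $t\in F$ with $h(t)<h(r)$.
\end{definition}

A solution will give a strong representation. From a weak representation we
shall recover less.

\begin{definition}\rm
An \emph{interval order} on $V$ is a transitive, irreflexive relation $\ll$ for
which the sets $\dn v:=\{u:u\ll v\}$ form a chain under inclusion. It is a
\emph{weak solution} if:

(W1) $u\prec v$ implies $u\ll v$;

(W2) each $s\in\cS$ has a \emph{minimal term}, that is, a term $s_\alpha$ such
that $s_\beta\ll s_\alpha$ holds for no $\beta$;

(W3) for each $(r,F)\in\cD$ there is $t\in F$ with $t\ll r$.
\end{definition}

\begin{fact}\label{f:min}\rm
In an interval order, if $s_1\ll s_0$ and $s_\alpha$ is a minimal term of $s$,
then $\dn s_\alpha\subseteq\dn s_0$.
\end{fact}

\begin{pf}
The two sets are comparable, and $s_1$ lies in the second but not in the first.
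\end{pf}

\subsection{From clauses to systems}

\begin{notation}\rm
Fix a set $\At$ of $\mu$ atoms, unrelated to the variables of $\cL$. An
\emph{assignment} is an element of $\{0,1\}^{\At}$.

A \emph{clause} is a $\kappa$-sequence of literals, read as a disjunction.
Shorter clauses are padded by repetition. $\Cl$ is the set of all clauses. A
\emph{pattern} is a $\kappa$-sequence of literals, read as a conjunction. A
\emph{block} is a $\kappa$-sequence of clauses. There are $\mu$ objects of each
kind. Applied to sequences, $\subseteq$ refers to their ranges. Two patterns
\emph{clash} if some atom occurs positively in one and negatively in the other.

For a block $\Delta$, list the atoms occurring in it as a $\kappa$-sequence,
using a fixed bijection between $\kappa\times\kappa$ and $\kappa$. An
assignment turns this list into a pattern, by negating the atoms it makes
false. $\Sol(\Delta)$ is the set of patterns obtained from assignments that
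satisfy all clauses of $\Delta$.
\end{notation}

Distinct members of $\Sol(\Delta)$ clash. An assignment that makes one of them
true satisfies $\Delta$. If $\Delta\subseteq\Delta'$, then every member of
$\Sol(\Delta')$ includes a member of $\Sol(\Delta)$.

\begin{construction}\label{c:sys}\rm
Let $\Gamma\subseteq\Cl$. Let $j$ range over $\omega$, $p$ over patterns,
$\Delta$ over all blocks, and $\sigma=(\sigma_j)_{j<\omega}$ over sequences of
pairwise clashing patterns. The system of $\Gamma$ has the distinct nodes
$r_j$, $t_{j,p}$, $o_{j,\Delta}$ and $v_\sigma$. It has $\cS=\emptyset$, and
the following inequalities and demands:

(1) $v_\sigma\prec t_{j,p}$ whenever $\sigma_j\subseteq p$;

(2) $r_j\prec o_{j,\Delta}$ whenever $\Delta\subseteq\Gamma$;

(3) the demand $(r_j,\{o_{j,\Delta}\}\cup\{t_{j,p}:p\in\Sol(\Delta)\})$, for
all $j$ and $\Delta$;

(4) the demand $(v_\sigma,\{r_j:j<\omega\})$, for all $\sigma$.

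\noindent Only (2) depends on $\Gamma$.
\end{construction}

\begin{proposition}\label{p:sat}\rm
(a) If $\Gamma$ is satisfiable, its system has a solution.

(b) If its system has a weak solution, $\Gamma$ is satisfiable.
\end{proposition}

\begin{pf}
(a) Fix an assignment that satisfies $\Gamma$. It makes at most one term of
each $\sigma$ true. Put $h(r_j)=-3j$, and
\begin{align*}
h(t_{j,p})&=-3j-1\ \text{ if $p$ is true,} &&\text{and $2$ otherwise;}\\
h(o_{j,\Delta})&=-3j-1\ \text{ if $\Delta\not\subseteq\Gamma$,} &&\text{and $2$ otherwise;}\\
h(v_\sigma)&=-3j-2\ \text{ if $\sigma_j$ is true,} &&\text{and $1$ if no term of $\sigma$ is true.}
\end{align*}
In (1), if $p$ is true then so is $\sigma_j$, and $-3j-2<-3j-1$. If $p$ is
false, then $h(v_\sigma)\leq1<2$. Requirement (2) is clear. Demand (3) is met
by $o_{j,\Delta}$ if $\Delta\not\subseteq\Gamma$, and otherwise by $t_{j,p}$
for the true $p\in\Sol(\Delta)$. Demand (4) is met by $r_{j+1}$ if $\sigma_j$
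is true, and by $r_0$ if no term is true.

(b) We may assume $\Gamma\neq\emptyset$. Let $\ll$ be a weak solution. In this
part we consider only blocks included in $\Gamma$. Any countably many of them
are included in a single one.

Say that $p$ is \emph{rejected at $j$} if there is $\sigma$ with
$\sigma_j\subseteq p$ and $r_j\ll v_\sigma$. Let $N_j(\Delta)$ be the set of
members of $\Sol(\Delta)$ that are not rejected at $j$. We make three
observations.

(i) \emph{$N_j(\Delta)\neq\emptyset$.} By (2), $o_{j,\Delta}\ll r_j$ is
impossible. So (3) gives $p\in\Sol(\Delta)$ with $t_{j,p}\ll r_j$. If $p$ were
rejected at $j$, then (1) would give a cycle
$r_j\ll v_\sigma\ll t_{j,p}\ll r_j$.

(ii) \emph{If $\Delta\subseteq\Delta'$, each member of $N_j(\Delta')$ includes
a member of $N_j(\Delta)$.} This is because a pattern that includes a rejected
pattern is itself rejected.

(iii) \emph{For each $\Delta$, some $N_j(\Delta)$ is finite.} Otherwise choose
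distinct patterns $\sigma_j\in N_j(\Delta)$, for $j<\omega$. They clash
pairwise, so $v_\sigma$ is a node. By (4), $r_j\ll v_\sigma$ for some $j$. Then
$\sigma_j$ is rejected at $j$, a contradiction.

It follows that there is one $j$ such that every block is included in a block
$\Delta$ with $N_j(\Delta)$ finite. For if each $j$ had a counterexample
$\Delta_j$, a block including all the $\Delta_j$ would contradict (iii).

Fix this $j$. For each $\Delta$ with $N_j(\Delta)$ finite, let $K_\Delta$ be
the set of assignments that make some member of $N_j(\Delta)$ true. It is a
finite union of closed subsets of $\{0,1\}^{\At}$, and is non-empty by (i). By
(ii) and the choice of $j$, these sets have the finite intersection property.
By compactness they have a common point. This assignment satisfies $\Gamma$,
since each clause of $\Gamma$ occurs in one of the blocks concerned.
\end{pf}

\subsection{Eliminating the demands}

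An operator will be able to impose inequalities and the existence of minima. We
must therefore express demands in these terms, which we do in two steps.

\begin{definition}\rm
A second system \emph{simulates} a first one if it contains all nodes of the
first, it has a solution whenever the first does, and each of its weak
solutions restricts to a weak solution of the first.
\end{definition}

Simulation is transitive. In both steps we keep the old nodes, inequalities and
sequences, and replace each demand by requirements that involve its own set of
new nodes. What is added does not depend on $\prec$. If $Z$ is a total order,
$Z^+$ is $Z$ with a new greatest element $\infty$. Products of orders are
ordered lexicographically.

\begin{lemma}\label{l:two}\rm
Every system is simulated by one in which all demands $(r,F)$ have $|F|=2$.
\end{lemma}

\begin{pf}
Given a demand $(r,F)$, write $F=\{t_z:z\in\{0,1\}^\kappa\}$, with repetitions
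allowed. Take a new node $u_x$ for each binary string $x$ of length
$|x|\leq\kappa$. Replace the demand by:
\begin{itemize}
\item $u_\emptyset\prec r$, and $t_z\prec u_z$ for all $z\in\{0,1\}^\kappa$;
\item the sequences $(u_{z\rs\alpha})_{\alpha\leq\kappa}$ for all
$z\in\{0,1\}^\kappa$;
\item the demands $(u_x,\{u_{x0},u_{x1}\})$ for $|x|<\kappa$.
\end{itemize}
There are still at most $\mu$ nodes and demands.

Let $\ll$ be a weak solution of the new system. The new demands let us
construct $z$ by recursion so that $u_{z\rs(\alpha+1)}\ll u_{z\rs\alpha}$ for
all $\alpha<\kappa$. The minimal term of the sequence of $z$ can only be $u_z$.
Since $t_z\ll u_z$, Fact~\ref{f:min} gives $t_z\ll u_\emptyset\ll r$. So the
old demand is met.

Now let $h:V\to Z$ solve the old system. Let $K$ consist of symbols $-\alpha$
for $\alpha\leq\kappa$, ordered by $-\beta<-\alpha$ for $\alpha<\beta$, together
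with a greatest element $1$. We define $h'$ with values in $Z^+\times K$. For
old nodes put $h'(v)=(h(v),1)$, which preserves the old inequalities and
minima. For each old demand choose $z$ with $h(t_z)<h(r)$, and put
\[
h'(u_x)=\begin{cases}
(h(r),-|x|)&\text{if $x$ is an initial segment of $z$,}\\
(\infty,-|x|)&\text{otherwise.}
\end{cases}
\]
The new inequalities hold. The demand at $u_x$ is met by the successor along
$z$ if $x$ is an initial segment of $z$, and by either successor otherwise.

For (S2), take $y\in\{0,1\}^\kappa$ and a non-empty closed $J$. The set
$J'=\{\alpha\in J:y\rs\alpha=z\rs\alpha\}$ is closed, and every non-empty closed
subset of $\kappa+1$ has a maximum. The least value of $h'(u_{y\rs\alpha})$ on
$J$ is taken at $\max J'$ if $J'\neq\emptyset$, and at $\max J$ otherwise.
\end{pf}

The next lemma creates the hidden choice. Any admissible ordering of a binary
tree must make one of two kinds of sequence descend, but either kind can be
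avoided.

\begin{lemma}\label{l:none}\rm
A system in which all demands $(r,F)$ have $|F|=2$ is simulated by a system
without demands.
\end{lemma}

\begin{pf}
Given a demand $(r,\{t_0,t_1\})$, take new nodes $l_0$, $l_1$, and $w_x$ for
all finite binary strings $x$. Replace the demand by the inequalities
\[
w_\emptyset\prec r,\qquad w_{xi}\prec w_x,\qquad t_i\prec l_i\qquad(i=0,1)
\]
and by all $0$-combs and $1$-combs. An \emph{$i$-comb} is a sequence $s$ of the
form
\[
s_n=w_{x_n(1-i)}\quad(n<\omega),\qquad s_\alpha=l_i\quad(\omega\leq\alpha\leq\kappa),
\]
where the $x_n$ are finite strings and $x_ni$ is an initial segment of
$x_{n+1}$, possibly equal to it, for each $n$.

Let $\ll$ be a weak solution of the new system. Build an infinite string as
follows: having reached $x$, append a digit $i$ such that
$\dn w_{xi}\subseteq\dn w_{x(1-i)}$. Some digit $i$ is appended infinitely
often, say at the strings $x_0,x_1,\ldots$. Let $s$ be the corresponding
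$i$-comb. The string $x_{n+1}(1-i)$ properly extends $x_ni$, so
$s_{n+1}\ll w_{x_ni}$. By the choice of the digit, $s_{n+1}\ll s_n$. Hence the
minimal term of $s$ is $l_i$. Since $t_i\ll l_i$, Fact~\ref{f:min} gives
$t_i\ll s_0\ll r$.

Now let $h:V\to Z$ solve the old system. We define $h'$ with values in
$Z^+\times(\mathbb{Q}\cap[0,2])$, putting $h'(v)=(h(v),2)$ for old nodes. For
each demand choose $i$ with $h(t_i)<h(r)$, and let
\[
\nu(x):=3^{-|x|}+\sum_{n<|x|,\ x(n)\neq i}3^{-n-1}.
\]
This realizes the Kleene--Brouwer order in which $i$ comes first. We have
$0<\nu(x)\leq1$ and $\nu(x0),\nu(x1)<\nu(x)$. Moreover
\begin{equation}\label{e:kb}
\nu(xi)<\nu(y)\quad\text{whenever $y$ extends $x(1-i)$.}
\end{equation}
Put $h'(w_x)=(h(r),\nu(x))$, $h'(l_i)=(h(r),0)$ and $h'(l_{1-i})=(\infty,0)$.
The new inequalities hold.

It remains to check (S2) for the combs. In an $i$-comb, $l_i$ has the least
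value of all terms. A closed set $J$ is finite or contains an infinite ordinal,
so the minimum on $J$ exists. In a $(1-i)$-comb we have $s_n=w_{x_ni}$, and
$x_{n+1}i$ extends $x_n(1-i)$. By (\ref{e:kb}) the values $h'(s_n)$ increase
with $n$. So the set of values of this comb is well-ordered.
\end{pf}

\subsection{From systems to set operators}

Fix a variable $p_0$ of $\cL$.

\begin{proposition}\label{p:op}\rm
To each system $(V,\prec,\cS,\emptyset)$ one can assign an operation
${\mid}:\cY\times\cY\to\cY$ with the following properties.

(a) $A\mid B\subseteq B$, and $A\mid B=A\cap B$ if $A\cap B\neq\emptyset$.

(b) If the system has a solution, there is an identity respecting $d$ with at
most $\kappa$ values such that $A\mid B=A\mid_dB$ for all $A,B\in\cY$.

(c) Let $d$ be a pseudo-distance. Suppose that for all $A,B\in\cY$ with
$A\subseteq M(p_0)$ and $B\subseteq M(\neg p_0)$, the clopen sets that hold in
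the limit on $A\times B$ are exactly those that include $A\mid B$. Then the
system has a weak solution.

(d) Fix $V$ and $\cS$, and let $\prec$ vary. For all $A,B\in\cY$ there are
nodes $u,v$ such that $A\mid B$ depends only on whether $u\prec v$.
\end{proposition}

We first give the construction, and then verify (a)--(d). Think of $d$ as a
matrix. Each sequence will occupy two columns, in which the order of the rows
is invisible. Further rows and columns reveal just the comparisons that we want
to impose. All remaining entries are small, so that a rectangle containing one
of them reveals nothing about the system.

By adding nodes that occur in no requirement, we may assume
$V=\{0,1\}^\kappa$. Let $\Sigma:=V^{\kappa+1}$, with the product topology.

\begin{construction}\label{c:geo}\rm
\emph{Rows.} Let $X_0:=\Sigma\times(\kappa+1)$. Each $x\in X_0$ has two
\emph{ports}, $(x,0)$ and $(x,1)$. Let $P:=X_0\times\{0,1\}$ be the space of
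ports. A \emph{link} is an element of $X_1:=P\times P$. The space of rows is
the disjoint sum $X:=X_0\sqcup X_1$.

\emph{Terminals.} A \emph{terminal} is a port or a link. Its row is given by
$\rho(x,i):=x$ for ports and $\rho(e):=e$ for links. A link $(\pi,\pi')$ is
\emph{adjacent} to the ports $\pi$ and $\pi'$, and they are adjacent to it.
There are no other adjacencies. Every terminal is adjacent to another one, and
adjacent terminals have different rows.

\emph{Columns.} Let $W_0:=\Sigma\times\{0,1\}$. Let $W_1$ be the space of
ordered pairs $[q,q']$ of adjacent terminals, a closed subspace of
$(P\sqcup X_1)^2$. The space of columns is $W:=W_0\sqcup W_1$.

\emph{Cells.} The set $E\subseteq X\times W$ consists of three disjoint kinds
of \emph{cells}:
\begin{itemize}
\item $((s,\alpha),(s,i))$, which is \emph{owned} by the port $((s,\alpha),i)$;
\item $(\rho(q),[q,q'])$, which is \emph{owned} by $q$;
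\item $(\rho(q'),[q,q'])$, which is \emph{void}.
\end{itemize}
Let $W(q)$ be the set of columns of the cells owned by $q$. It is closed and
has at most one point in $W_0$. The set $E$ is compact, being a union of three
continuous images of compact spaces.

The spaces $X$ and $W$ are compact Hausdorff, and each has a base of $\kappa$
clopen sets. The characteristic functions of such a base embed the space in
$\{0,1\}^\kappa$. We may therefore regard $X$ as a closed subset of $M(p_0)$,
and $W$ as a closed subset of $M(\neg p_0)$.

Finally, let $(G_\xi)_{\xi<\kappa}$ list the products of two clopen subsets of
$U$ that are disjoint from $E$. They cover $(U\times U)\setminus E$.
\end{construction}

So far nothing depends on $\prec$ or $\cS$. These enter through labels, which
need not be continuous.

\begin{construction}\label{c:lab}\rm
The \emph{labels} are $\top$, $\infty$, and the symbols $v^0,v^1$ for $v\in V$.
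The relation $\sqsubset$ consists of the pairs
\[
v^0\sqsubset v^1,\qquad u^1\sqsubset v^0\ \text{ for }u\prec v,\qquad
v^i\sqsubset\top,\qquad v^i\sqsubset\infty,\qquad\top\sqsubset\infty .
\]
It is asymmetric, because $\prec$ is irreflexive. We do not take its transitive
closure.

The port $\pi=((s,\alpha),i)$ has the label $\lambda(\pi):=(s_\alpha)^i$ if
$s\in\cS$, and $\lambda(\pi):=(s_0)^i$ otherwise. The link $e=(\pi,\pi')$ has
the label
\[
\lambda(e):=\begin{cases}
\lambda(\pi)&\text{if $\lambda(\pi)=\lambda(\pi')$ or $\lambda(\pi)\sqsubset\lambda(\pi')$,}\\
\top&\text{otherwise.}
\end{cases}
\]
A cell has the label of its owner, or $\infty$ if it is void.
\end{construction}

The labels of adjacent terminals are equal or related by $\sqsubset$. Every
$v^i$ is the label of a port, as the constant sequences show.

\begin{fact}\label{f:rect}\rm
Let $A,B\in\cY$ and $A\times B\subseteq E$.

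(1) If $B\subseteq W_0$, then $A=\{s\}\times J$ and $B\subseteq\{(s,0),(s,1)\}$,
for some $s\in\Sigma$ and some closed $J\subseteq\kappa+1$.

(2) If $B$ meets $W_1$, then $A\subseteq\{x,e\}$ for some $x\in X_0$ and
$e\in X_1$. The labels occurring in $A\times B$ then form a finite set that is
totally ordered by $\sqsubset$.
\end{fact}

\begin{pf}
(1) is immediate. For (2), a column of $W_1$ has cells in just two rows, one
$x\in X_0$ and one $e\in X_1$. The only labels that can occur are then
$\lambda(x,0)\sqsubset\lambda(x,1)$, $\lambda(e)$ and $\infty$. This settles
the case $|A|=1$.

If $A=\{x,e\}$, every column of $B$ is a pair formed by $e$ and a port of $x$.
So a port that owns a cell of $A\times B$ is adjacent to $e$. If there is at
most one such port, then at most two labels other than $\infty$ occur, and they
are comparable. If there are two, then $e$ is a pair of the two ports of $x$,
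and $\lambda(e)$ is $\lambda(x,0)$ or $\top$.
\end{pf}

\begin{definition}\label{d:op}\rm
For $A,B\in\cY$ define $A\mid B$ by four mutually exclusive cases.

\emph{Case 1:} $A\cap B\neq\emptyset$. Then $A\mid B:=A\cap B$.

\emph{Case 2:} $A\cap B=\emptyset$ and $A\times B\not\subseteq E$. Take the
least $\xi$ such that $G_\xi$ meets $A\times B$. Then $A\mid B$ is the
projection of $G_\xi\cap(A\times B)$ to the second coordinate.

\emph{Case 3:} $A\times B\subseteq E$ and $B\subseteq W_0$. With $s$ as in
Fact~\ref{f:rect}, $A\mid B:=\{(s,i)\}$ for the least $i$ with $(s,i)\in B$.

\emph{Case 4:} $A\times B\subseteq E$ and $B$ meets $W_1$. Then $A\mid B$ is
the set of columns of those cells of $A\times B$ that have the least label.
\end{definition}

\paragraph{Proof of Proposition~\ref{p:op}:}
In every case $A\mid B$ is a non-empty subset of $B$. It is clearly closed in
Cases 1--3. In Case 4 it is $B$ if the least label is $\infty$. Otherwise it is
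the intersection of $B$ with a union of at most three sets $W(q)$. So
$A\mid B\in\cY$, and (a) holds.

For (d), only Case 4 involves $\prec$. There, the order of the labels is
determined by the label of the one link $e$ in $A$, if any, and by how this
label compares with those of the ports adjacent to $e$. If $e=(\pi,\pi')$ with
$\lambda(\pi)=u^i$ and $\lambda(\pi')=v^k$, all this depends only on whether
$u\prec v$.

For (b), let $h:V\to Z$ be a solution. The values of $d$ are, in increasing
order: $0$, a copy of $\kappa$, the lexicographic product $Z\times\{0,1\}$,
$\top$, and $\infty$. Give the label $v^i$ the value $(h(v),i)$, and let $\top$
and $\infty$ be their own values. By (S1), $\sqsubset$ between labels implies
$<$ between their values. Put $d(a,a)=0$. For $(a,b)\in E$, let $d(a,b)$ be the
value of its label. For any other pair, let $d(a,b)$ be the least $\xi$ with
$(a,b)\in G_\xi$, taken in the copy of $\kappa$.

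In Case 1 the minimal pairs of $A\times B$ are the diagonal ones. In Case 2
they are the points of $G_\xi\cap(A\times B)$. In Case 4 they are the cells
with the least label. In Case 3, let $A=\{s\}\times J$. If $s\in\cS$, then by
(S2) the values $h(s_\alpha)$, $\alpha\in J$, have a minimum $m$. If
$s\notin\cS$, put $m=h(s_0)$. Either way, the least value in the column $(s,i)$
is $(m,i)$. Thus $A\mid_dB=A\mid B$ in all four cases.

For (c), note first that for finite non-empty $A\subseteq X$ and
$B\subseteq W$ the hypothesis gives $A\mid_dB=A\mid B$. We proceed in four
steps.

\emph{Step 1: all cells owned by a terminal $q$ have the same distance $g(q)$.}
Let $w,w'\in W(q)$ be distinct. One of them lies in $W_1$, so Case 4 gives
$\{\rho(q)\}\mid\{w,w'\}=\{w,w'\}$. Hence $d(\rho(q),w)=d(\rho(q),w')$.

\emph{Step 2: for adjacent $q,q'$, the values $g(q),g(q')$ compare as the labels
$\lambda(q),\lambda(q')$ do.} Let $B=\{[q,q'],[q',q]\}$ and
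$A=\{\rho(q),\rho(q')\}$. Each row of $A\times B$ has one owned cell and one
void cell. By Case 4, $\{\rho(q)\}\mid B=\{[q,q']\}$, so the void cell in this
row has distance greater than $g(q)$. Likewise the other void cell has distance
greater than $g(q')$. So no void cell is minimal in $A\times B$, and
\[
g(q)\leq g(q')\iff[q,q']\in A\mid B\iff
\lambda(q)=\lambda(q')\text{ or }\lambda(q)\sqsubset\lambda(q').
\]
The same holds with $q$ and $q'$ interchanged.

\emph{Step 3: the interval order.} Let $\pi,\pi'$ be ports, and apply Step 2 to
the link $(\pi,\pi')$ and each of them. If $\lambda(\pi)=\lambda(\pi')$ we get
$g(\pi)=g(\pi')$. If $\lambda(\pi)\sqsubset\lambda(\pi')$ we get
$g(\pi)<g(\pi')$. So we may write $g(v^i)$ for the common value of the ports
labelled $v^i$. We have $g(v^0)<g(v^1)$, and $g(u^1)<g(v^0)$ whenever
$u\prec v$. Define
\[
u\ll v\quad\text{iff}\quad g(u^1)<g(v^0).
\]
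This relation is irreflexive and transitive, and $\dn v$ grows with $g(v^0)$.
So it is an interval order, and it satisfies (W1).

\emph{Step 4: minimal terms.} Let $s\in\cS$, $A=\{s\}\times(\kappa+1)$ and
$B=\{(s,0),(s,1)\}$. By Case 3, $A\mid B=\{(s,0)\}$. Take a clopen set that
contains $(s,0)$ but not $(s,1)$. By hypothesis it holds in the limit on
$A\times B$. A witnessing pair must have the form $((s,\alpha),(s,0))$, and
must have smaller distance than every pair $((s,\beta),(s,1))$. Thus
$g((s_\alpha)^0)<g((s_\beta)^1)$ for all $\beta$, and $s_\alpha$ is a minimal
term. This proves (W2). There are no demands, so $\ll$ is a weak solution.
\hfill$\Box$

\section{The logical results}

\subsection{Introduction}

We need a notion of reduction and three facts about the classes of
Definition~\ref{d:post}. All index sets have size at most $\mu$.

\begin{definition}\rm
A map $f:\cP(I)\to\cP(I')$ is \emph{local} if for each $i'\in I'$ there is
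$I_0\subseteq I$, of size at most $\kappa$, such that the truth of
``$i'\in f(x)$'' depends only on $x\cap I_0$. A class $\cK$ \emph{reduces} to
$\cK'$ if $\cK=f^{-1}(\cK')$ for a local $f$. An existential class is
\emph{complete} if every existential class reduces to it.
\end{definition}

A composition of local maps is local.

\begin{fact}\label{f:pre}\rm
A class that reduces to an existential class is existential.
\end{fact}

\begin{pf}
The statement ``$i'\in f(x)$'' is a disjunction of at most $2^\kappa$
conjunctions of literals over the atoms $[i]$, $i\in I_0$. Substitute this
$\mu$-formula for $[i']$.
\end{pf}

Regard the atoms $[i]$, $i\in I$, as distinct members of $\At$, chosen so that
$\mu$ atoms remain unused. For $x\subseteq I$ let $\Dg(x)$ consist of the unit
clauses $[i]$ for $i\in x$ and $\neg[i]$ for $i\in I\setminus x$.

\begin{fact}\label{f:tse}\rm
For every existential $\cK\subseteq\cP(I)$ there is $\Gamma_\cK\subseteq\Cl$
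such that $x\in\cK$ iff $\Gamma_\cK\cup\Dg(x)$ is satisfiable. In particular,
$\cK$ reduces to the class of satisfiable subsets of $\Cl$.
\end{fact}

\begin{pf}
Let $\Phi$ define $\cK$, with negations pushed down to the atoms. By induction
it has at most $\mu$ subformulas. So its auxiliary atoms, and the new atoms
below, can be found among the unused members of $\At$. Take a new atom $y_\Psi$
for each subformula $\Psi$. Let $\Gamma_\cK$ consist of $y_\Phi$ and the
following clauses.

If $\Psi$ is a literal, take $\neg y_\Psi\vee\Psi$. If $\Psi$ is a conjunction,
take $\neg y_\Psi\vee y_{\Psi'}$ for each conjunct $\Psi'$. If $\Psi$ is the
empty disjunction, take $\neg y_\Psi$. If $\Psi$ is any other disjunction, list
its disjuncts as $\Psi_z$, $z\in\{0,1\}^\kappa$, and take new atoms
$c_{\Psi,\alpha}$, $\alpha<\kappa$. For each $z$ take the clause
\[
\neg y_\Psi\ \vee\ y_{\Psi_z}\ \vee\bigvee_{z(\alpha)=0}c_{\Psi,\alpha}\
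\vee\bigvee_{z(\alpha)=1}\neg c_{\Psi,\alpha}.
\]
It says that $y_\Psi$ implies $y_{\Psi_z}$ if the atoms $c_{\Psi,\alpha}$
spell $z$.

If all these clauses hold, then by induction $y_\Psi$ implies $\Psi$, so $\Phi$
is true. Conversely, suppose that $\Phi$ is true. Give each $y_\Psi$ the value
of $\Psi$, and for each true disjunction let the $c_{\Psi,\alpha}$ spell the
index of a true disjunct. Then all the clauses hold. Finally, the map
$x\mapsto\Gamma_\cK\cup\Dg(x)$ is local.
\end{pf}

For $\kappa=\aleph_0$, this fact and the remarks in Section 1.4 show that the
existential classes of sets of reals are exactly those that are $\Sigma^2_1$
with a set of reals as parameter.

\begin{fact}\label{f:diag}\rm
The class of unsatisfiable subsets of $\Cl$ is not existential.
\end{fact}

\begin{pf}
Suppose it is, and take $I=\Cl$. The map $\Gamma\mapsto\Gamma\cup\Dg(\Gamma)$
is local. So by Fact~\ref{f:pre},
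\[
\cK:=\{\Gamma\subseteq\Cl:\ \Gamma\cup\Dg(\Gamma)\text{ is unsatisfiable}\}
\]
is existential. By Fact~\ref{f:tse}, $\Gamma_\cK\in\cK$ iff
$\Gamma_\cK\cup\Dg(\Gamma_\cK)$ is satisfiable, that is, iff
$\Gamma_\cK\notin\cK$. This is a contradiction.
\end{pf}

\subsection{The not necessarily symmetric case}

\begin{theorem}\label{t:red}\rm
Let $\cL$ have $\kappa\geq\aleph_0$ variables. To each $\Gamma\subseteq\Cl$ one
can assign a basic operator $*_\Gamma$ so that the following are equivalent:

(a) $\Gamma$ is satisfiable;

(b) $*_\Gamma$ is strongly representable;

(c) $*_\Gamma$ is representable;

(d) $*_\Gamma$ is weakly representable.

\noindent For all consistent $T,T'$ there is a block $\Delta$ such that
$T*_\Gamma T'$ depends only on whether $\Delta\subseteq\Gamma$. In particular,
the map $\Gamma\mapsto *_\Gamma$ is local.
\end{theorem}

\begin{pf}
Start with the system of Construction~\ref{c:sys}. Remove its demands by Lemmas
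\ref{l:two} and \ref{l:none}, and let $\mid$ be the operation given by
Proposition~\ref{p:op}. Make all choices in these constructions independently
of $\Gamma$. Define
\[
T*_\Gamma T':=\Th(M(T)\mid M(T')).
\]
This operator is basic by Proposition~\ref{p:op}(a).

If (a) holds, the first system has a solution by Proposition~\ref{p:sat}, and
so does the system that simulates it. Proposition~\ref{p:op}(b) gives a
pseudo-distance $d$ with $*_\Gamma=*_d$. It preserves consistency and
definability, since $\mid$ takes its values in $\cY$. Thus (b) holds. We saw in
Section 1.3 that (b) implies (c), and that (c) implies (d) for basic operators.

Suppose $*_\Gamma=*_d^{\lim}$. Then $d$ satisfies the hypothesis of
Proposition~\ref{p:op}(c), so the last system has a weak solution. This
restricts to a weak solution of the first system, and
Proposition~\ref{p:sat} gives (a).

The nodes and sequences of the last system do not depend on $\Gamma$. Each
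statement $u\prec v$ is either independent of $\Gamma$, or equivalent to
$\Delta\subseteq\Gamma$ for one block $\Delta$. So the final assertion follows
from Proposition~\ref{p:op}(d).
\end{pf}

\begin{theorem}\label{t:main}\rm
Let $\cL$ be an infinite propositional language. Let $\cO$ be a class of
operators that contains all strongly representable operators, and all of whose
basic members are weakly representable. Then:

(a) every existential class reduces to $\cO$;

(b) $\cO$ is not a postulate in the sense of Definition~\ref{d:post}.

\noindent In particular, the representable operators and the weakly
representable operators form complete existential classes, and neither class is
characterized by a set of at most $2^\kappa$ postulates.
\end{theorem}

\begin{pf}
By Theorem~\ref{t:red}, $*_\Gamma\in\cO$ iff $\Gamma$ is satisfiable. Together
with Fact~\ref{f:tse}, this gives (a). If $\cO$ were universal, the class of
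unsatisfiable sets would reduce to an existential class, namely the complement
of $\cO$. This contradicts Facts \ref{f:pre} and \ref{f:diag}.
\end{pf}

The theorem applies to the operators $*_d$ under any combination of the
requirements that $d$ respect identity, preserve consistency and preserve
definability. So it covers the infinite versions of both parts of [LMS01,
Proposition 3.2]. For the countable language it also applies to the operators
given by real-valued quasi-metrics.

\subsection{An operator that depends on the continuum hypothesis}

Let $\kappa=\aleph_0$. Number the formulas in a standard way, so that theories
are sets of integers. Call an operator \emph{arithmetical} if
``$\phi\in T*T'$'' is expressed by a formula of arithmetic in which $T$ and
$T'$ are free set variables and all quantifiers range over integers. Such a
definition gives the same result, on given arguments, in all transitive models
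of ZFC that contain them.

\begin{theorem}\label{t:ch}\rm
Let $\cL$ be countably infinite. There is an arithmetical definition of a basic
operator $*$ for which ZFC proves the following.

(a) On each countable set of pairs $(T,T')$, the operator $*$ agrees with some
strongly representable operator.

(b) If $2^{\aleph_0}=\aleph_1$, then $*$ is strongly representable, by a
rational-valued quasi-metric.

(c) If $2^{\aleph_0}>\aleph_1$, then $*$ is neither representable nor weakly
representable.
\end{theorem}

\begin{pf}
Call the elements of $\{0,1\}^\omega$ reals. Take $\At=\{0,1\}^\omega$, and
let $c(x,y,n)$ be the atom that codes the reals $x,y$ and the integer $n$. Let
$\Gamma$ consist of the clauses
\[
\neg c(x,y,n)\vee\neg c(x,y',n)\quad(y\neq y'),\qquad
\bigvee_{n<\omega}\bigl(c(x,y,n)\vee c(y,x,n)\bigr),
\]
for all reals $x,y,y'$ and all $n$. Let $*$ be $*_\Gamma$.

$\Gamma$ is satisfiable iff one can attach a countable set $f(x)$ to each real
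$x$ so that, for all $x$ and $y$, either $y\in f(x)$ or $x\in f(y)$. By
Sierpi\'nski's argument, this is equivalent to the continuum hypothesis. If the
reals are ordered in type $\omega_1$, let $f(x)$ consist of $x$ and its
predecessors. If $2^{\aleph_0}>\aleph_1$ and $f$ is given, take a set $H$ of
$\aleph_1$ reals and a real $y\notin\bigcup_{x\in H}f(x)$. Then
$H\subseteq f(y)$, which is impossible. So (b) and (c) follow from
Theorem~\ref{t:red}.

For (a), consider the countably many blocks that Theorem~\ref{t:red} attaches
to the given pairs. Let $\Gamma'$ be the set of clauses occurring in those of
them that are included in $\Gamma$. Then $*_{\Gamma'}$ and $*_\Gamma$ agree on
the given pairs. The countable set $\Gamma'$ is satisfiable: let
$y_0,y_1,\ldots$ include all the reals it mentions, and make $c(x,y,n)$ true
iff $y=y_n$. So $*_{\Gamma'}$ is strongly representable.

It remains to make the choices in the construction arithmetical. In
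Lemma~\ref{l:two}, enumerate the demands of Construction~\ref{c:sys} as follows.
For (3), read $z(1),z(2),\ldots$ as signs along the list of atoms of $\Delta$,
which gives a pattern $p$. Put $t_z=t_{j,p}$ if $z(0)=1$ and
$p\in\Sol(\Delta)$, and $t_z=o_{j,\Delta}$ otherwise. Here $p\in\Sol(\Delta)$
just says that $p$ has no complementary literals and shares a literal with each
clause of $\Delta$. For (4), put $t_z=r_j$, where $j$ is the position of the
first $1$ in $z$, or $0$ if there is none.

Every node of the last system is then given by a tag and countably many
integers and reals, and we code it by a single real. Membership in $\Gamma$ and
the relation $\prec$ are arithmetical in the codes. So is membership in $\cS$,
because the demand and the strings $z$ or $x_n$ that define a sequence can be
read off its terms. Hence the labels of terminals, and $\sqsubset$, are
arithmetical.

The spaces of Construction~\ref{c:geo} have computable embeddings in $U$, under
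which $X_0$, $X_1$, $W_0$, $W_1$, $E$ and the sets $W(q)$, uniformly in $q$, are
effectively closed. List the $G_\xi$ in the order of their codes. The set
$M(T)$ is effectively closed relative to $T$. By compactness, inclusion and
non-empty intersection of effectively closed sets are arithmetical conditions.
So for $A=M(T)$ and $B=M(T')$, the division into cases in Definition~\ref{d:op}
is arithmetical in $T,T'$, and so is ``$A\mid B\subseteq M(\phi)$'' in Cases
1--3. In Case 4, each of $A\cap X_0$ and $A\cap X_1$ has at most one point,
whose digits are arithmetical in $T$. The answer is then determined by the
labels of the at most three terminals $q$ in these rows, by which of the sets
$W(q)$ meet $B$ and $B\setminus M(\phi)$, and by whether $B\subseteq M(\phi)$.
\end{pf}

By (a), this operator provably satisfies the AGM conditions $(*0)$--$(*4)$ and
the conditions $(*A1)$--$(*A4)$ of [LMS01]. Indeed, a violation of one of them
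involves only finitely many revisions, and the soundness proofs given there
apply to all strongly representable operators. Nevertheless, if ZFC is
consistent, it does not decide whether the operator comes from a distance.

\subsection{The symmetric case, seen from one side}

The proof of the symmetric representation theorem in [LMS01] finds the point of
$A$ nearest to $b$ by revising in the opposite direction. Our construction
shows that access to the opposite direction is essential. Call the restriction
of an operator to the pairs with $T\vdash p_0$ and $T'\vdash\neg p_0$ a
\emph{one-way operator}. Postulates for one-way operators are defined as in
Definition~\ref{d:post}.

\begin{corollary}\rm
Let $\cL$ be infinite. No postulate characterizes the one-way operators that
are restrictions of $*_d$ for a symmetric pseudo-distance $d$. If $\cL$ is
countable, the same holds for real-valued metrics $d$.
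\end{corollary}

\begin{pf}
Let $\Gamma$ be satisfiable, and let $d$ represent $*_\Gamma$ strongly. Put
$d'(a,b)=d'(b,a)=d(a,b)$ for $a\in M(p_0)$ and $b\in M(\neg p_0)$. Put
$d'(a,a)=0$, and give all other pairs one fixed non-zero value of $d$. Then
$d'$ is symmetric, and $*_{d'}$ has the same one-way restriction as $*_\Gamma$.
For countable $\cL$ we can take the non-zero values in $[1,2]$, and then $d'$
is a metric.

Conversely, suppose that some $*_d$ has the same one-way restriction as
$*_\Gamma$. The results of these revisions are consistent, so $d$ attains its
minimum on each of the rectangles involved. Hence the hypothesis of
Proposition~\ref{p:op}(c) holds, and $\Gamma$ is satisfiable as in the proof of
Theorem~\ref{t:red}. Conclude as in Theorem~\ref{t:main}(b).
\end{pf}

\section{Conclusion}

For the revision of theories by theories, the representation theorems of
[LMS01] have no common extension to non-symmetric distances over an infinite
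language. There, the existence of a distance is as hard as any existential
second-order property, and it cannot be expressed by postulates even in the
wide sense of Section 1.4. In the countable language it can depend on the
continuum hypothesis, for an operator with an arithmetical definition.

The construction uses right arguments that are not finitely axiomatizable, and
it uses the fact that only closed sets of models occur as arguments. We make no
claim about revision by single formulas, or about operators defined on all
subsets of $U$.

\end{document}
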